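# The Size of the Favour: Sharp Limits on What Regression Gains From a Collider

Claude

*Autonomous unpublished manuscript*

## Abstract

A collider $Y\to X_1\leftarrow X_2$ forces the regression function of a centred response to have zero conditional mean given $X_2$. Bouabid, Fawkes and Sejdinovic (2023) enforce this by projection and guarantee a gain of order $1/n$. We determine how large the gain can be in a Sobolev reproducing kernel Hilbert space of smoothness $s$. Under their assumption that conditional expectation preserves the space, no method improves on the usual rate $n^{-2s/(2s+d_1+d_2)}$. Without that assumption, a collider can remove the whole dimension $d_1$ of $X_1$ from the rate, but never the dimension $d_2$ of $X_2$. We prove a local minimax lower bound in terms of the labelled and unlabelled sample sizes and the smoothness of the law of $X_1$ given $X_2$. Arbitrarily near any smooth regular collider, we construct one at which a kernel estimator attains this bound up to a constant. The projection estimators miss the gain even when the projection is known exactly.

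## 1 Introduction

A causal graph can help a regression problem even after all irrelevant covariates have been removed. Bouabid et al. (2023) showed this for the collider $Y\to X_1\leftarrow X_2$. When $Y$ is centred, its independence from $X_2$ implies that the regression function $f$ satisfies $\mathbb E[f(X_1,X_2)\mid X_2]=0$. Their method, collider regression, projects a regressor onto this constraint. The exact projection never increases the risk, and for kernel ridge regression it lowers the risk by at least a constant times $1/n$. We ask how much more any method could gain.

One might expect very little. For each $x_2$, the constraint is a single linear equation on the infinite-dimensional unknown $f(\cdot,x_2)$. This count, however, ignores the smoothness of $f$ in $x_2$.

Suppose that $X_2$ is time, $X_1$ is a vector of sensor readings, and $Y$ is a quantity whose law does not change with time. If the law of the readings jumps at time $t$ and $f$ is continuous, then $f(\cdot,t)$ has mean zero under both the earlier and the later law. The jump supplies a second equation. A law that fluctuates at every scale may supply infinitely many, and none of them needs a label.

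We first show that some roughness is necessary. To construct their projected reproducing kernel Hilbert space (RKHS), Bouabid et al. assume that conditional expectation maps the RKHS into itself. In a Sobolev space, this assumption rules out any improvement in rate. We also show that their estimators keep the usual rate whether or not the assumption holds.

We then find the best rate that a collider allows. Let $X_i$ have dimension $d_i$, let $d=d_1+d_2$, and let $f$ have smoothness $s$. Suppose that the conditional density of $X_1$ given $X_2$ has smoothness $\alpha<s$ in $x_2$. With $n$ labelled and $m$ unlabelled samples, the local minimax risk is at least a constant times

$$
\Psi_\alpha(n,m)=n^{-\frac{2s}{2s+d_2}}+\min\Big\{n^{-\frac{2s}{2s+d}},\ m^{-\frac{2s}{2s+D}}\Big\},\tag{1}
$$

where

$$
D=d+d_1+2\alpha\kappa,\qquad \kappa=\max\Big\{\frac d{d_2},\ \frac{2s+d_1}{2(s-\alpha)}\Big\}.\tag{2}
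$$

For every $0<\alpha<s$, we construct colliders at which (1) is attained for all $n$ and $m$, with no logarithmic loss. The estimator knows neither $\alpha$ nor the covariate law. Given polynomially many unlabelled samples, it learns a function of $d_1+d_2$ variables at the rate for $d_2$ variables, however large $d_1$ is.

## 2 Background

**Regression notation.** The covariates $X=(X_1,X_2)$ lie in $\mathbb T^{d_1}\times\mathbb T^{d_2}$, where $\mathbb T=\mathbb R/\mathbb Z$ and $d_1,d_2\ge1$. We observe $n\ge2$ copies of $(X,Y)$ and $m\ge0$ further copies $X'_1,\dots,X'_m$ of $X$, all independent. Negative powers of $m=0$ are read as $+\infty$.

We write $\|\cdot\|$ for the norm of $L^2(dx)$. Our covariate densities are bounded above and away from zero, so $\|\hat f-f\|^2$ is equivalent to the excess risk of $\hat f$. Integration over $x_1$ is denoted by

$$
\bar h(x_2)=\int h(x_1,x_2)\,dx_1,\qquad T_ah(x_2)=\int a(x_1,x_2)h(x_1,x_2)\,dx_1 .
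$$

**Sobolev RKHS.** Let $e_\xi(x)=e^{2\pi i\xi\cdot x}$, and let $h[\xi]$ be the Fourier coefficient of $h$ at $\xi=(j,\omega)\in\mathbb Z^{d_1}\times\mathbb Z^{d_2}$. We write $|\xi|$ for the maximum norm and $\langle\xi\rangle=1+|\xi|$. Fix $s>d/2$. The real functions with

$$
\|h\|_{\mathcal H}^2=\sum_\xi\langle\xi\rangle^{2s}|h[\xi]|^2<\infty
$$

form an RKHS $\mathcal H$ with a bounded kernel $k$. Its elements that depend only on $x_2$ form a subspace $\mathcal H_2$. The projection $S_N$ keeps the frequencies with $|\omega|\le N$, and $\Pi_\Lambda$ keeps those with $\omega\in\Lambda$.

**Collider regression.** Let $p$ be the density of $X$ and $q=p/\bar p$ the conditional density of $X_1$ given $X_2$. Conditional expectation given $X_2$ is the operator $E=T_q$. Put $P=\mathrm{Id}-E$.

Bouabid et al. propose two estimators. The first fits $\hat f$ to the labelled sample and returns $P\hat f$. The second, $\hat f_P$, is kernel ridge regression with the kernel

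$$
k_P(x,x')=\langle\Phi_x,\Phi_{x'}\rangle_{\mathcal H},\qquad \Phi_x=k(x,\cdot)-\mathbb E[k(X,\cdot)\mid X_2=x_2].
$$

Their Appendix C assumes $E\mathcal H\subset\mathcal H$, so that the RKHS of $k_P$ lies inside $\mathcal H$. The formula for $k_P$ makes sense without this assumption.

## 3 Measuring the value of a collider

A worst case over all colliders would hide those that are useful. We therefore attach a minimax risk to each collider separately.

### 3.1 Regular colliders

A law $Q$ of $(X,Y)$ is a *regular collider* if:

1. $Y$ is independent of $X_2$, and its law $\nu$ is supported in $[-1,1]$, with mean zero and variance $\sigma^2>0$.
2. $Q$ has a density $\rho(x,y)$ with respect to $dx\,\nu(dy)$ that is bounded above and away from zero.
3. The regression function $f$ belongs to $\mathcal H$, and $f(\cdot,x_2)$ is non-constant for every $x_2$.

For example, let $\nu$ be uniform on $\{-1,1\}$ and take

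$$
\rho(x,y)=1+\tfrac13y\cos(2\pi x_{1,1})+\tfrac13\cos\big(2\pi(x_{1,1}-x_{2,1})\big).
$$

For $\alpha\ge0$, we call $Q$ *$\alpha$-smooth* if $\|q\|_{(\alpha)}<\infty$, where

$$
\|a\|_{(\alpha)}=\|a\|_\infty+\sup_{N\ge1}N^\alpha\|a-S_Na\| .
$$

This is weaker than uniform Hölder smoothness of order $\alpha$ in $x_2$. Every regular collider is $0$-smooth.

### 3.2 Local minimax risk

We want a neighbourhood of $Q$ in which every function in $B_r=\{g:\|g-f\|_{\mathcal H}\le r\}$ is the regression function of some collider. Define

$$
\phi=\frac{f-\bar f}{\int(f-\bar f)^2dx_1}\in\mathcal H,\qquad\text{so that}\qquad\bar\phi=0,\quad T_\phi f=1 .
$$

We move the covariate density along $\phi$ until $g$ satisfies the constraint, and adjust the joint density to match:

$$
p_g=p-\phi\,\frac{T_pg}{T_\phi g},\qquad 
\rho_g=\rho+(p_g-p)+\frac y{\sigma^2}(p_gg-pf).\tag{3}
$$

**Proposition 3.1.** *Let $Q$ be a regular collider. For all small enough $r>0$, the following hold, with bounds uniform over $g\in B_r$.*

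1. *$\rho_g$ defines a regular collider $Q_g$ with regression function $g$, covariate density $p_g$, and the same law of $(Y,X_2)$ as $Q$.*
2. *If $Q$ is $\alpha$-smooth with $\alpha<s$, then so is $Q_g$.*
3. *$\mathrm{KL}(Q_g\|Q)\le C\|g-f\|^2$ and $\mathrm{KL}(p_g\|p)\le C\|E(g-f)\|^2$.*

Fix any such $r$. The local minimax risk at $Q$ is

$$
R_{n,m}(Q)=\inf_{\hat f}\ \sup_{g\in B_r}\ \mathbb E_{Q_g}\|\hat f-g\|^2 .
$$

Only the mechanism that generates $X_1$ changes across this family, and the estimator may depend on $Q$. Our lower bounds therefore also cover methods that use the full independence of $Y$ and $X_2$, or that know their joint law.

## 4 Limits of collider regression

### 4.1 Projection keeps the usual rate

We begin with the closure assumption.

**Proposition 4.1.** *Let $Q$ be a regular collider with $E\mathcal H\subset\mathcal H$. Then, for all $n$ and $m$,*

$$
R_{n,m}(Q)\ge c\,n^{-2s/(2s+d)} .
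$$

*The assumption holds if $q\in\mathcal H$, or if $Q$ is $\alpha$-smooth for some $\alpha>s$.*

The alternatives in the proof all have covariate density $p$, so even exact knowledge of $p$ does not help. Under closure, a collider can change only the constant.

The next result does not assume closure.

**Theorem 4.2.** *Let $Q$ be any regular collider.*

*(a) Let $\hat f$ depend only on the labelled sample. Let $u$ be any function of $x_2$, which may depend on all the data and on the true law. Then*

$$
\sup_{g\in B_r}\mathbb E_{Q_g}\|\hat f-u-g\|^2\ge c\,n^{-2s/(2s+d)} .
$$

*(b) Let $\hat f_P$ use the exact projection of the true law and ridge parameter $\lambda$. For all large $n$,*

$$
\sup_{g\in B_r}\ \inf_{\lambda>0}\ \mathbb E_{Q_g}\|\hat f_P-g\|^2\ge c\,n^{-2s/(2s+d)} .
$$

Part (a) covers $P\hat f$ for every supervised learner and every estimate of the projection.

Both parts reflect the difference between two spaces. The kernel projection estimators search in $P\mathcal H$, whereas $f$ is known to lie in $\mathcal H\cap\operatorname{Ker}E$. The two coincide under closure. Section 5 shows that otherwise the second can be far smaller.

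### 4.2 A lower bound for every collider

**Theorem 4.3.** *Let $0\le\alpha<s$, and let $Q$ be an $\alpha$-smooth regular collider. There is $c>0$ such that, for all $n$ and $m$,*

$$
R_{n,m}(Q)\ge c\,\Psi_\alpha(n,m).
$$

The first term of (1) appears because $u(x_2)f(x)$ satisfies the constraint for every $u$. Only labels can determine $u$.

For the second term, the proof considers the roughly $J^d$ perturbations of frequency at most $J$. The operator $E$ shrinks most of them by a factor $J^{-d_1/2}$. Its output at frequencies up to order $J^\kappa$ can then be cancelled in one of two ways: by imposing linear equations, or by subtracting a function of $x_2$ that still fits in the Sobolev ball. These give the two entries of $\kappa$. What remains visible in unlabelled data has relative size $J^{-\gamma}$, where

$$
\gamma=d_1/2+\alpha\kappa,\qquad D=d+2\gamma .
$$

The case $\alpha=0$ needs no smoothness of the covariate law. It shows that no regular collider improves the rate while $m=O(n^{1+d_1/(2s+d)})$.

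## 5 Attaining the lower bound

### 5.1 Learning the hypothesis space from unlabelled data

We penalise violations of the constraint while staying inside $\mathcal H$. For a lattice cube $\Lambda\subset\mathbb Z^{d_2}$, define

$$
\|h\|_\Lambda^2=\|h\|_{\mathcal H}^2+\frac m{|\Lambda|}\sum_{\omega\in\Lambda}\Big|\frac1m\sum_{i=1}^mh(X_i')\,e_{-\omega}(X'_{i,2})\Big|^2 .\tag{4}
$$

The penalty is omitted if $\Lambda=\emptyset$ or $m=0$. This is an equivalent Hilbert norm on $\mathcal H$, and its kernel is a finite-rank modification of $k$.

> **Algorithm 1: Regression on learnt principal directions**
>
> 1. Let $\Lambda$ range over $\emptyset$ and all lattice cubes in $[-n^{\log n},n^{\log n}]^{d_2}$.
> 2. For each $\Lambda$, take a basis $\psi_1,\psi_2,\dots$ of $\mathcal H$ that is orthonormal for $\|\cdot\|_\Lambda$ and orthogonal in $L^2(dx)$, with $\|\psi_1\|\ge\|\psi_2\|\ge\cdots$.
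> 3. For each $L\le n$, fit least squares on $\psi_1,\dots,\psi_L$ using the first $\lceil n/2\rceil$ labelled samples. Take the minimum-norm coefficients and clip the predictions to $[-1,1]$.
> 4. Return the candidate $\tilde f$ with the least squared error on the remaining labelled samples.

**Proposition 5.1.** *Suppose that $|Y|\le1$, $\mathbb E[Y\mid X_2]=0$, $A^{-1}\le p\le A$ and $\|f\|_{\mathcal H}\le A$.*

*(a) We have $\mathbb E\|\tilde f-f\|^2\le Cn^{-2s/(2s+d)}$.*

*(b) Let $0<\alpha<s$. Suppose that for every $J\ge1$ there is a lattice cube $\Lambda\subset[-AJ^\kappa,AJ^\kappa]^{d_2}$ with $1\le|\Lambda|\le AJ^d$ and the following property. Every $h\in\mathcal H$ admits $u,w\in\mathcal H_2$ with $\|u\|_{\mathcal H}+\|w\|_{\mathcal H}\le A\|h\|_{\mathcal H}$ and*

$$
\|h-uf-w\|\le A\big(J^\gamma\|\Pi_\Lambda T_ph\|+J^{-s}\|h\|_{\mathcal H}\big).\tag{S}
$$

*Then $\mathbb E\|\tilde f-f\|^2\le C\,\Psi_\alpha(n,m)$.*

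*The constants depend only on $A,s,\alpha,d_1,d_2$.*

Condition (S) says that a smooth function which nearly satisfies the constraint is described, up to a small error, by two functions of $x_2$.

### 5.2 Colliders that attain the bound

The main construction shows that an $\alpha$-smooth collider can satisfy (S) with the very exponent $\gamma$ of the lower bound.

**Theorem 5.2.** *Let $Q_0$ be a regular collider with joint density $\rho_0$ and covariate density $p_0\in\mathcal H$. Let $0<\alpha<s$ and $\delta>0$. There is an $\alpha$-smooth regular collider $Q$ such that:*

1. *$Q$ and $Q_0$ have the same regression function and the same law of $(Y,X_2)$, and $\|\rho-\rho_0\|_\infty\le\delta$.*
2. *The laws $Q_g$, $g\in B_r$, satisfy the hypotheses of Proposition 5.1(b) with a common constant $A$.*

*Consequently, for all $n$ and $m$,*

$$
c\,\Psi_\alpha(n,m)\le R_{n,m}(Q)\le\sup_{g\in B_r}\mathbb E_{Q_g}\|\tilde f-g\|^2\le C\,\Psi_\alpha(n,m).
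$$

The law $Q$ does not depend on $n$ or $m$. At each resolution, its density sends the different $x_1$-frequencies of $h$ to different bands of $x_2$-frequencies in $T_ph$. The one function $T_ph$ thus records all of them. Rudin–Shapiro signs keep the density bounded.

Once $m\ge n^{(2s+D)/(2s+d_2)}$, the risk of $\tilde f$ is of order $n^{-2s/(2s+d_2)}$. By Theorem 4.2, this is polynomially smaller than the worst-case risk of $\hat f$, $P\hat f$ or $\hat f_P$ on the same family.

For a numerical illustration, take $d_1=d_2=3$ and $s=4$. The best rate moves from $n^{-4/7}$ to $n^{-8/11}$ as $m$ grows:

| $\alpha$ | $D$ | Gain begins at | Gain is complete at |
|---|---|---|---|
| $1$ | $13$ | $m=n^{3/2}$ | $m=n^{21/11}$ |
| $2$ | $20$ | $m=n^{2}$ | $m=n^{28/11}$ |
| $3$ | $42$ | $m=n^{25/7}$ | $m=n^{50/11}$ |
| $>4$ | – | never | never |

### 5.3 Generic covariate densities

The sharp dependence on $m$ comes from a specific construction. The reduction of the hypothesis space is generic.

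Fix the regression function $f$ of a collider $Q_0$ as in Theorem 5.2. For $0\le\alpha<s$, let $\mathcal D_\alpha$ be the set of continuous positive densities $p$ with $T_pf=0$ and $\|p-S_Np\|=o(N^{-\alpha})$, with the metric given by $\|\cdot\|_{(\alpha)}$. Each such $p$ defines a collider through $\mathbb P(Y=\pm1\mid X)=(1\pm f(X))/2$.

**Proposition 5.3.** *For all $p$ in a dense $G_\delta$ subset of $\mathcal D_\alpha$,*

$$
\mathcal H\cap\operatorname{Ker}E=\{uf:u\in\mathcal H_2\}.
$$

For these densities, the covariate law and the collider determine the regression function up to a factor that depends only on $x_2$.

## 6 Discussion and Related Work

**Generalisation gains from structure.** The guarantee of Bouabid et al. (2023) adapts the argument of Elesedy (2021) for group invariance. Teshima and Sugiyama (2021) use a causal graph for data augmentation. Gajewski et al. (2026) obtain a gain of order $1/n$ from graph constraints in linear Gaussian models. Tahmasebi and Jegelka (2023) show that a known group invariance can lower the dimension in Sobolev rates. We know of no earlier result showing that a collider constraint can change a nonparametric rate, or determining the largest such change.

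**Roughness as a source of identification.** Separating a rough signal from a smooth one is an established idea. It underlies regression discontinuity (Hahn et al., 2001) and work on spatial confounding (Paciorek, 2010; Datta and Stein, 2025). Tsyawo (2021) identifies linear models without excluded instruments through nonlinearity of the first stage. These works concern finite-dimensional effects. Here one bounded density has to separate a growing number of directions, which produces the additional $d_1$ in $D$ and the two regimes of $\kappa$.

**Instrumental variables.** The collider constraint is a homogeneous conditional moment equation of the kind studied by Newey and Powell (2003). Its instrument $X_2$ is also an argument of the unknown function, so the usual completeness condition always fails. Condition (S) plays the role of a link condition (Chen and Reiss, 2011). Proposition 5.3 is similar in spirit to the generic completeness results of Andrews (2017).

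**Semi-supervised learning.** Schölkopf et al. (2012) argue that unlabelled data should help in anti-causal problems, and (1) quantifies this help for a collider. Algorithm 1 combines known devices. Data-dependent RKHS norms appear in Sindhwani et al. (2005), and kernel dependence penalties in Pérez-Suay et al. (2017). Kakade and Foster (2007) learn a regression basis from unlabelled data.

**Scope.** We treat the simple collider, isotropic Sobolev spaces on a torus, and densities bounded above and below. We do not treat the Gaussian product kernels in the experiments of Bouabid et al. Our results concern rates, so they are compatible with useful gains in constants. We make no claim about the computational cost of Algorithm 1.

The rate (1) is a best case over $\alpha$-smooth colliders, and roughness alone does not guarantee it. The gain also needs $f$ to stay smooth while $p$ is rough, which an arbitrary rough mechanism for $X_1$ need not allow. It does hold, for instance, when the rough mechanism only generates some coordinates of $X_1$ from the remaining covariates.

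## 7 Conclusion

In Sobolev regression, a collider can remove the dimension of the child $X_1$ from the rate, but not the dimension of the spouse $X_2$. The best possible trade-off between labelled and unlabelled samples is given by (1). Any gain in rate requires that conditional expectation fail to preserve the RKHS, and the projection estimators do not obtain it. Finding the corresponding trade-off for several overlapping colliders remains open.

## A Notations and useful results

### A.1 Notations

Constants $c,C>0$ may change between lines. They may depend on $s,\alpha,d_1,d_2,Q$ and $r$, but not on $n$, $m$, the resolution $J$, or $g\in B_r$. Identities involving densities hold almost everywhere.

Since $s>d/2$, we have the standard bounds $\|h\|_\infty\le C\|h\|_{\mathcal H}$ and $\|gh\|_{\mathcal H}\le C\|g\|_{\mathcal H}\|h\|_{\mathcal H}$. Moreover, $1/h\in\mathcal H$ whenever $h\in\mathcal H$ has no zero. We also use

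$$
\|\bar h\|_{\mathcal H}\le\|h\|_{\mathcal H},\qquad\|h-S_Nh\|\le N^{-s}\|h\|_{\mathcal H},\qquad\|T_ah\|\le\|a\|_\infty\|h\| .
$$

If $u$ depends only on $x_2$, then $T_a(uh)=T_{ua}h=uT_ah$ and $Eu=u$.

The seminorm $\|h\|_\circ=\|h-\bar h\|$ is the distance from $h$ to the functions of $x_2$. For an integer $J\ge1$, let $\mathcal V_J$ be the space of real trigonometric polynomials with frequencies $0<|j|\le J$ and $|\omega|\le J$. Its dimension is at least $J^{d_1}(2J+1)^{d_2}$. Its elements satisfy $\|h\|_\circ=\|h\|$ and $\|h\|_{\mathcal H}\le(2J)^s\|h\|$.

### A.2 Useful results

**Lemma A.1.** *Let $0\le\alpha<s$. Then $\|\bar a\|_{(\alpha)}\le\|a\|_{(\alpha)}$, $\|a\|_{(\alpha)}\le C\|a\|_{\mathcal H}$ and $\|ab\|_{(\alpha)}\le C\|a\|_{(\alpha)}\|b\|_{(\alpha)}$. For $N\ge1$,*

$$
\sum_j\sum_{|\omega|\le N}\langle\omega\rangle^{2s}|a[j,\omega]|^2\le CN^{2(s-\alpha)}\|a\|^2_{(\alpha)} .
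$$

*Proof.* The first two bounds are immediate. The last follows by summing over dyadic ranges of $|\omega|$.

For products, let $\tilde S_N$ be the de la Vallée Poussin operator in $x_2$. It is bounded on $L^\infty$ uniformly in $N$. Its multiplier lies in $[0,1]$, equals one for $|\omega|\le N$, and vanishes for $|\omega|>2N$. Hence

$$
\|ab-S_{4N}(ab)\|\le\|ab-\tilde S_Na\,\tilde S_Nb\|\le\|a-S_Na\|\,\|b\|_\infty+C\|a\|_\infty\|b-S_Nb\| .\qquad\square
$$

**Lemma A.2.** *Let $T$ be a linear map from a Euclidean space $V$ to a Hilbert space. On a subspace of codimension at most $\dim V/4$, we have $\|Th\|^2\le4\|T\|^2_{\rm HS}\|h\|^2/\dim V$.*

*Proof.* At most a quarter of the eigenvalues of $T^*T$ exceed four times their mean. $\square$

**Lemma A.3** (Rudin–Shapiro construction; see Rudin, 1959). *If $|z_1|=\dots=|z_b|=1$, then*

$$
\Big|\sum_{t\in\{0,1\}^b}(-1)^{t_1t_2+\dots+t_{b-1}t_b}z_1^{t_1}\cdots z_b^{t_b}\Big|\le2^{(b+1)/2}.
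$$

*Proof.* The sum equals $\mathbf 1^\top Z_1MZ_2M\cdots MZ_b\mathbf 1$, where $Z_i=\operatorname{diag}(1,z_i)$ and $M=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. Each $Z_i$ is unitary, and $M$ has norm $\sqrt2$. $\square$

In the next two results, $|Y|\le1$ and $f$ is the regression function.

**Theorem A.4** (Mourtada et al., 2021, Theorem 1). *Fit minimum-norm least squares on $L$ fixed features with span $U$, using $n_1$ independent samples, and clip the predictions to $[-1,1]$. The result $\hat g$ satisfies*

$$
\mathbb E\|\hat g-f\|_{L^2(p)}^2\le\inf_{h\in U}\|h-f\|^2_{L^2(p)}+\frac{8L}{n_1+1}.
$$

**Theorem A.5** (Györfi et al., 2002, Theorem 7.1). *Among $M$ fixed functions $g_i$ bounded by one, let $\hat g$ minimise the squared error on $n_2$ independent samples. For an absolute constant $C$,*

$$
\mathbb E\|\hat g-f\|^2_{L^2(p)}\le2\min_i\|g_i-f\|^2_{L^2(p)}+C\,\frac{1+\log M}{n_2}.
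$$

## B Supporting proofs

### B.1 Proof of Proposition 3.1

Let $p'$ and $g$ be any bounded functions with $\overline{p'}=\bar p$ and $T_{p'}g=0$. Put

$$
\rho'=\rho+(p'-p)+y(p'g-pf)/\sigma^2 .\tag{5}
$$

Since $\nu$ is centred and $T_pf=0$,

$$
\int\rho'\,d\nu=p',\qquad\int y\rho'\,d\nu=p'g,\qquad\int\rho'\,dx_1=\int\rho\,dx_1 .
$$

If $\rho'$ is positive, it is therefore a probability density with covariate density $p'$, regression function $g$, and the original law of $(Y,X_2)$.

Now let $g=f+h\in B_r$. We have $T_\phi g=1+T_\phi h$ and $\|T_\phi h\|_{\mathcal H}\le Cr$. For small $r$, a Neumann series gives

$$
\|1/T_\phi g\|_{\mathcal H}\le C.\tag{6}
$$

By (3), $\overline{p_g}=\bar p$ and $T_{p_g}g=0$. Since $T_pg=\bar p\,Eh$, we have pointwise

$$
|p_g-p|\le C|Eh|,\qquad|\rho_g-\rho|\le C(|Eh|+|h|)\le Cr .
$$

These constants stay bounded as $r\to0$. So $\rho_g$ is uniformly bounded above and away from zero for small $r$. The function $g(\cdot,x_2)$ is non-constant, because $T_\phi g$ has no zero and $\bar\phi=0$. This proves part 1.

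The conditional density under $Q_g$ is $q-\phi\,T_qg/T_\phi g$. Part 2 follows from Lemma A.1 and (6). Part 3 follows from the pointwise bounds and $\mathrm{KL}\le\chi^2$. $\square$

### B.2 Proof of Proposition 4.1

All our minimax lower bounds use the following form of Fano's method.

**Lemma B.1.** *Let $V\subset\mathcal H$ be a subspace with $4\le\dim V<\infty$. Suppose that $J^{-2s}(n+m\theta^2)\le A\dim V$, and that every $h\in V$ satisfies*

$$
\|h\|_{\mathcal H}\le AJ^s\|h\|_\circ,\qquad\|h\|\le A\|h\|_\circ,\qquad\|Eh\|\le A\theta\|h\|_\circ .
$$

*Then every estimator satisfies*

$$
\sup_{g\in B_r\cap(f+V)}\mathbb E_{Q_g}\|\hat f-g\|_\circ^2\ge cJ^{-2s},
$$

*where $c$ may also depend on $A$.*

*Proof.* On $V$, the seminorm $\|\cdot\|_\circ$ is a norm. By a volume comparison, its ball of radius $\Delta=c_1J^{-s}$ contains $2^{\dim V}$ points $h$ at mutual distance at least $\Delta/2$. If $c_1\le r/A$, then each $f+h$ lies in $B_r$.

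By Proposition 3.1, the divergence of the data law under $Q_{f+h}$ from that under $Q$ is at most

$$
CA^2\Delta^2(n+m\theta^2)\le CA^3c_1^2\dim V .
$$

For small $c_1$, this is at most $\frac14\log2^{\dim V}$. By Fano's inequality, every rule for identifying $h$ has average error probability at least $1/2$. Applying this to the point nearest to $\hat f-f$ gives a risk of at least $\Delta^2/32$. $\square$

Suppose $E\mathcal H\subset\mathcal H$. Since $E$ is bounded on $L^2$, the closed graph theorem makes it bounded on $\mathcal H$. For $h\in\mathcal V_J$,

$$
EPh=0,\qquad\|Ph\|_\circ=\|h\|,\qquad\|Ph\|\le C\|h\|,\qquad\|Ph\|_{\mathcal H}\le CJ^s\|h\| .
$$

Lemma B.1 with $V=P\mathcal V_J$, $\theta=0$ and $J=\lceil n^{1/(2s+d)}\rceil$ gives the bound.

If $q\in\mathcal H$, or $Q$ is $\alpha$-smooth with $\alpha>s$, then $\int\|q(x_1,\cdot)\|^2_{\mathcal H_2}dx_1<\infty$. The product inequality in $\mathcal H_2$ and the Cauchy–Schwarz inequality give

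$$
\|Eh\|_{\mathcal H}\le C\int\|q(x_1,\cdot)\|_{\mathcal H_2}\|h(x_1,\cdot)\|_{\mathcal H_2}\,dx_1\le C\|h\|_{\mathcal H}.\qquad\square
$$

### B.3 Proof of Theorem 4.2

**(a)** We have $\|\hat f-u-g\|\ge\|\hat f-g\|_\circ$. Apply Lemma B.1 with $m=0$, $\theta=1$, $V=\mathcal V_J$ and $J=\lceil n^{1/(2s+d)}\rceil$.

**(b)** Work under $Q_g$, with $P$ and $\Phi$ defined by that law and all inner products taken in $\mathcal H$. Then $Ph(x)=\langle h,\Phi_x\rangle$ and $Pg=g$. Write $\Phi_i$ for the feature of the $i$th labelled point, and put

$$
\hat\Sigma=\frac1n\sum_i\Phi_i\otimes\Phi_i,\qquad\Sigma=\mathbb E\hat\Sigma .
$$

After rescaling $\lambda$, we have $\hat f_P=P\hat h$ with $\hat h=(\hat\Sigma+\lambda)^{-1}\frac1n\sum_iY_i\Phi_i$.

*Spectrum.* We have $\langle h,\Sigma h\rangle\asymp\|Ph\|^2$ and $\|h\|_\circ\le\|Ph\|\le C\|h\|$. By the min–max principle, using $\mathcal V_J$ for the lower bound, the eigenvalues of $\Sigma$ satisfy $\mu_i\asymp i^{-2s/d}$.

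Let $\tau=C_1n^{-2s/(2s+d)}$. Since $\|\Phi_x\|_{\mathcal H}\le C$,

$$
\mathbb E\big\|(\Sigma+\tau)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\tau)^{-1/2}\big\|^2_{\rm HS}\le\frac C{n\tau}\sum_i\frac{\mu_i}{\mu_i+\tau}\le\frac Cn\tau^{-1-d/(2s)} .
$$

For large $C_1$, this is at most $1/8$. With probability at least $1/2$, the operator inside the norm then has norm at most $1/2$. On that event,

$$
\hat\Sigma\preceq2\Sigma+\tau,\qquad\Sigma\preceq2\hat\Sigma+\tau .\tag{7}
$$

*Risk decomposition.* Condition on a design satisfying (7). Let $(\hat\mu_i,v_i)$ be the eigenpairs of $\hat\Sigma$, and let $h_\lambda=\lambda(\hat\Sigma+\lambda)^{-1}g$. The density bounds give $\operatorname{Var}(Y\mid X)\ge c\sigma^2$. The conditional risk is therefore at least a constant times

$$
\langle h_\lambda,\Sigma h_\lambda\rangle+\frac1n\sum_i\frac{\hat\mu_i\langle v_i,\Sigma v_i\rangle}{(\hat\mu_i+\lambda)^2}.\tag{8}
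$$

Put $t^2=C_2\tau$, where $C_2\ge2$ is chosen below. For large $n$ we have $t\le1$.

*The case $\lambda\le t^2$.* If $\mu_i\ge3t^2$, then (7) gives $\hat\mu_i\ge t^2$ and $\langle v_i,\Sigma v_i\rangle\ge\hat\mu_i/4$. The $i$th summand in (8) is then at least $1/16$. For large $n$ there are at least $ct^{-d/s}$ such indices. So (8) is at least $ct^{-d/s}/n\asymp n^{-2s/(2s+d)}$, for every $g\in B_r$.

*The case $\lambda>t^2$.* Let $z$ be the multiple of $\cos(2\pi\lceil t^{-1/s}\rceil x_{1,1})$ with $\|z\|_{\mathcal H}=1$. Then $\|Pz\|_\infty\le Ct$, and $|\langle h,z\rangle|\le Ct^{-1}\|h\|_\circ$ for all $h\in\mathcal H$. Choose $g=f\pm rz$ so that $|\langle g,z\rangle|\ge r$. This choice does not depend on $\lambda$.

We have $g=h_\lambda+\lambda^{-1}\hat\Sigma h_\lambda$ and $\|h_\lambda\|_{\mathcal H}\le\|g\|_{\mathcal H}$. By the Cauchy–Schwarz inequality and (7),

$$
r\le\frac Ct\|h_\lambda\|_\circ+\frac{Ct}\lambda\langle h_\lambda,\hat\Sigma h_\lambda\rangle^{1/2}\le\frac Ct\Big(\langle h_\lambda,\Sigma h_\lambda\rangle^{1/2}+\sqrt\tau\Big),
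$$

with $C$ independent of $C_2$. For large $C_2$, this gives $\langle h_\lambda,\Sigma h_\lambda\rangle\ge ct^2$.

For this $g$ and every $\lambda$, the quantity (8) is thus at least $cn^{-2s/(2s+d)}$ on an event of probability at least $1/2$. $\square$

### B.4 Proof of Theorem 4.3

It suffices to bound the risk below by each term of (1) separately. Throughout, $J$ is an integer larger than a fixed constant $J_0$.

**First term.** Let $V$ consist of the products $uf$, where $u$ is a real trigonometric polynomial in $x_2$ with frequencies $|\omega|\le J$. The function $\int(f-\bar f)^2dx_1$ is continuous and positive, so $\|uf\|_\circ\asymp\|u\|$. Also

$$
E(uf)=0,\qquad\|uf\|\le C\|u\|,\qquad\|uf\|_{\mathcal H}\le CJ^s\|u\| .
$$

Since $\dim V=(2J+1)^{d_2}$, Lemma B.1 applies with $\theta=0$ and $J\asymp n^{1/(2s+d_2)}$.

**Second term.** Put $N=J^\kappa/20$, $q'=S_Nq$ and $q''=q-q'$. For any $a\in L^2$,

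$$
T_ae_{(j,\zeta)}=\sum_\omega a[-j,\omega]\,e_{\omega+\zeta}.\tag{9}
$$

Hilbert–Schmidt norms on $\mathcal V_J$ can be computed in the basis of complex exponentials. By (9), the map $T_{q''}:\mathcal V_J\to L^2$ has squared Hilbert–Schmidt norm at most $(2J+1)^{d_2}\|q''\|^2$. Lemma A.2 gives

$$
\|T_{q''}h\|\le CJ^{-d_1/2}N^{-\alpha}\|h\|\le CJ^{-\gamma}\|h\|\tag{10}
$$

on a subspace of codimension at most $\dim\mathcal V_J/4$.

We claim that

$$
\|T_{q'}h\|_{\mathcal H}\le CJ^s\|h\|\tag{11}
$$

also holds on a subspace of codimension at most $\dim\mathcal V_J/4$.

*Suppose $\kappa=d/d_2$.* By (9), $T_{q'}h$ has frequencies at most $N+J$. Since $\kappa>1$, for large $J_0$ the rank of $T_{q'}$ on $\mathcal V_J$ is at most

$$
(2N+2J+1)^{d_2}\le(5N)^{d_2}\le J^d/4 .
$$

The claim holds on its kernel.

*Suppose $\kappa=(2s+d_1)/(2(s-\alpha))$.* By (9) and Lemma A.1, the map $T_{q'}:\mathcal V_J\to\mathcal H$ has squared Hilbert–Schmidt norm at most

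$$
C(2J+1)^{d_2}\big(J^{2s}+N^{2(s-\alpha)}\big)\le C(2J+1)^{d_2}J^{2s+d_1}.
$$

The claim follows from Lemma A.2.

Let $V'$ be the intersection of the two subspaces, and set $V=\{h-T_{q'}h:h\in V'\}$. For $h^*=h-T_{q'}h$, we have $\|h^*\|_\circ=\|h\|$. In particular, $\dim V=\dim V'\ge J^d/2$. We also have $Eh^*=T_{q''}h$ and $h^*=h-Eh+T_{q''}h$. Thus (10) and (11) give

$$
\|Eh^*\|\le CJ^{-\gamma}\|h^*\|_\circ,\qquad\|h^*\|\le C\|h^*\|_\circ,\qquad\|h^*\|_{\mathcal H}\le CJ^s\|h^*\|_\circ .
$$

Take $\theta=J^{-\gamma}$ and

$$
J=\Big\lceil\max\big\{J_0,\ n^{1/(2s+d)},\ m^{1/(2s+D)}\big\}\Big\rceil .
$$

Since $D=d+2\gamma$, we have $J^{-2s}(n+m\theta^2)\le2J^d$. Lemma B.1 gives the second term. $\square$

### B.5 Proof of Proposition 5.1

Here constants depend only on $A,s,\alpha,d_1,d_2$. The loss is at most $4$, so we may assume that $n$ is large.

**Reduction to one candidate.** Fix $\Lambda$ and put $\mu_i=\|\psi_i\|^2$. Expanding $f$ in this basis shows that its squared $L^2$ distance from the span of $\psi_1,\dots,\psi_L$ is at most $\mu_{L+1}\|f\|_\Lambda^2$.

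The logarithm of the number of candidates is $O(\log^2n)$. Apply Theorem A.4 conditionally on the unlabelled sample, and Theorem A.5 conditionally on all candidates. For every deterministic pair $(\Lambda,L)$ considered by the algorithm,

$$
\mathbb E\|\tilde f-f\|^2\le C\Big(\mathbb E\big[\mu_{L+1}\|f\|^2_\Lambda\big]+\frac{L+\log^2n}n\Big).\tag{12}
$$

Let $U$ be any subspace of dimension at most $L$. The span of $\psi_1,\dots,\psi_{L+1}$ contains an $h$ that is orthogonal to $U$ in $L^2$ and has $\|h\|_\Lambda=1$. This $h$ satisfies $\|h\|^2\ge\mu_{L+1}$. Hence

$$
\mu_{L+1}\le\sup_{\|h\|_\Lambda\le1}\operatorname{dist}_{L^2}(h,U)^2 .\tag{13}
$$

**(a)** Take $\Lambda=\emptyset$ and $K=\lceil n^{1/(2s+d)}\rceil$. Let $U$ consist of the real trigonometric polynomials with $|\xi|\le K$, and let $L=(2K+1)^d$. Then $\mu_{L+1}\le K^{-2s}$, and (12) gives the claim.

**(b)** By (a), we may assume $m\ge1$. Put

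$$
K=\lceil n^{1/(2s+d_2)}\rceil,\qquad J=\min\{K,m^{1/(2s+D)}\},\qquad L=2(2K+1)^{d_2}.
$$

Let $\Lambda$ be the cube given by the hypothesis for this $J$. For large $n$, the algorithm considers $(\Lambda,L)$.

Let $\hat T:\mathcal H\to\mathbb C^\Lambda$ send $h$ to the vector of empirical averages in (4), and let $T=\mathbb E\hat T$. Then $\|Th\|=\|\Pi_\Lambda T_ph\|$ and $Tf=0$. Put

$$
Z=\frac m{|\Lambda|}\|\hat T-T\|^2_{\rm HS}.
$$

The difference $\hat T-T$ is an average of $m$ independent centred operators, each of Hilbert–Schmidt norm at most $C|\Lambda|^{1/2}$. For independent centred Hilbert space vectors $\xi_i$ of norm at most $B$, expanding the fourth power gives $\mathbb E\|\sum_{i\le m}\xi_i\|^4\le3m^2B^4$. Therefore $\mathbb EZ^2\le C$.

Since $Tf=0$, we have $\|f\|_\Lambda^2\le(1+Z)A^2$. If $\|h\|_\Lambda\le1$, then $\|h\|_{\mathcal H}\le1$ and

$$
\|Th\|\le\|\hat Th\|+\|(\hat T-T)h\|\le(1+\sqrt Z)\sqrt{|\Lambda|/m}.
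$$

Let $U=\{(S_Ku)f+S_Kw:u,w\in\mathcal H_2\}$, which has dimension at most $L$. Apply (S), and then replace $u,w$ by $S_Ku,S_Kw$ at a cost of at most $CK^{-s}$. By (13),

$$
\mu_{L+1}\le C(1+Z)\big(J^{2\gamma+d}/m+J^{-2s}+K^{-2s}\big)\le C(1+Z)J^{-2s}.
$$

Now (12) bounds the risk by $C\big(n^{-2s/(2s+d_2)}+m^{-2s/(2s+D)}\big)$. The minimum of this bound and the bound in (a) is at most $C\Psi_\alpha(n,m)$. $\square$

### B.6 Proof of Theorem 5.2

**Frequency bands.** For $l\ge1$, put

$$
J_l=2^{d_2l},\qquad N_l=\lceil J_l^\kappa\rceil,\qquad\theta_l=N_l^{-\alpha}J_l^{-d_1/2}\asymp J_l^{-\gamma}.
$$

Since $\kappa\ge d/d_2$, we have $N_l\ge2^{dl}\ge4$ and $N_{l+1}\ge4(N_l-1)\ge3N_l$. Since $\kappa(s-\alpha)\ge s+d_1/2$, we have

$$
N_l^{-s}\le\theta_lJ_l^{-s}.\tag{14}
$$

Fix $l$, and write $J=J_l$ and $I=\{-J/2,\dots,J/2-1\}$. For $j\in I^{d_1}$, list the $b=d_1d_2l$ binary digits of the coordinates of $j+(J/2)\mathbf 1$ as $t_1,\dots,t_b$. Regroup them into $d_2$ integers with $d_1l$ digits each. This defines a bijection

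$$
\beta:I^{d_1}\to\{0,\dots,2^{d_1l}-1\}^{d_2}.
$$

Set

$$
\omega_j=4N_l\mathbf 1+J\beta(j),\qquad\eta_j=(-1)^{t_1t_2+\dots+t_{b-1}t_b}.
$$

The sets $\omega_j+I^{d_2}$ tile a lattice cube $\Lambda_l$ of side $2^{dl}$. It satisfies $|\Lambda_l|=J^d$ and $\Lambda_l\subset[3N_l,5N_l]^{d_2}$.

**The perturbation.** Define

$$
G_l(x)=\sum_{j\in I^{d_1}\setminus\{0\}}\eta_j\,e_{-j}(x_1)\,e_{\omega_j}(x_2),\qquad W=2\operatorname{Re}\sum_{l\ge1}\theta_lG_l .
$$

The pair $(j,\omega_j)$ is an affine function of the digits. Lemma A.3 therefore gives $\|G_l\|_\infty\le\sqrt2J^{d_1/2}+1$, where the last term accounts for the omitted index $j=0$. So $\|\theta_lG_l\|_\infty\le3N_l^{-\alpha}$.

As $\alpha>0$, the series converges uniformly. Only levels with $5N_l>N$ contribute to $W-S_NW$. Thus $W$ is continuous, $\|W\|_{(\alpha)}<\infty$ and $\bar W=0$.

**Lemma B.2.** *Let $p_0\in\mathcal H$ and $\varepsilon>0$. There is $C$, depending also on $p_0$ and $\varepsilon$, such that for all $l\ge1$ and $z\in\mathcal H$,*

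$$
\|z\|_\circ\le C\big(J_l^\gamma\|\Pi_{\Lambda_l}T_{p_0+\varepsilon W}z\|+J_l^{-s}\|z\|_{\mathcal H}\big).
$$

*Proof.* Write $\Pi=\Pi_{\Lambda_l}$. We first recover $z$ from $T_{G_l}z$. Let $j\in I^{d_1}\setminus\{0\}$, $\zeta\in I^{d_2}$ and $\omega=\omega_j+\zeta$. Then

$$
(T_{G_l}z)[\omega]=\eta_jz[j,\zeta]+R(\omega),\qquad R(\omega)=\sum_{j'\in I^{d_1}\setminus\{0,j\}}\eta_{j'}z[j',\omega-\omega_{j'}].
$$

For $j'\ne j$, we have $|\omega-\omega_{j'}|\ge\frac J2|\beta(j)-\beta(j')|$. Since $\beta$ is injective and $2s>d_2$,

$$
\sum_{j'\ne j}\langle\omega-\omega_{j'}\rangle^{-2s}\le CJ^{-2s}.
$$

The Cauchy–Schwarz inequality gives

$$
|R(\omega)|^2\le CJ^{-2s}\sum_{j'}\langle\omega-\omega_{j'}\rangle^{2s}\,|z[j',\omega-\omega_{j'}]|^2 .
$$

When we sum over $\omega$, each coefficient of $z$ appears at most once. Hence $\sum_\omega|R(\omega)|^2\le CJ^{-2s}\|z\|_{\mathcal H}^2$. The coefficients of $z$ outside $I^d$ also have squared sum at most $CJ^{-2s}\|z\|^2_{\mathcal H}$. Consequently,

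$$
\|z\|_\circ\le\|\Pi T_{G_l}z\|+CJ^{-s}\|z\|_{\mathcal H}.\tag{15}
$$

We next bound the other contributions to the band $\Lambda_l$. Put $W'=W-\theta_lG_l$. Its $x_2$-frequencies lie in $-\Lambda_l$ or in $\pm\Lambda_{l'}$ with $l'\ne l$. All these sets are at distance more than $N_l$ from $\Lambda_l$. Therefore $\Pi T_{W'}S_{N_l}z=0$, and

$$
\|\Pi T_{W'}z\|\le\|W'\|_\infty\|z-S_{N_l}z\|\le CN_l^{-s}\|z\|_{\mathcal H}.
$$

Similarly,

$$
\|\Pi T_{p_0}z\|\le N_l^{-s}\|p_0z\|_{\mathcal H}\le CN_l^{-s}\|z\|_{\mathcal H}.
$$

Together with (14), these bounds give

$$
\varepsilon\theta_l\|\Pi T_{G_l}z\|\le\|\Pi T_{p_0+\varepsilon W}z\|+C\theta_lJ^{-s}\|z\|_{\mathcal H}.
$$

Substituting this into (15) proves the lemma. $\square$

**The collider.** With $f$ and $\phi$ those of $Q_0$, set

$$
p=p_0+\varepsilon(W-\phi\,T_Wf),\qquad\rho=\rho_0+(p-p_0)(1+yf/\sigma^2).\tag{16}
$$

Then $\bar p=\overline{p_0}$ and $T_pf=0$, and $\rho$ has the form (5). For small $\varepsilon>0$, it defines a regular collider $Q$ with the properties in part 1. Since $1/\overline{p_0}\in\mathcal H$, Lemma A.1 shows that $Q$ is $\alpha$-smooth.

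**Verification of (S).** Fix $g\in B_r$ and $h\in\mathcal H$. Put

$$
u=\frac{T_\phi h}{T_\phi g},\qquad z=h-ug,\qquad w=\bar z .
$$

By (6), all three have $\mathcal H$-norm at most $C\|h\|_{\mathcal H}$. Moreover, $T_\phi z=0$ and $\|h-ug-w\|=\|z\|_\circ$.

By (3) and (16), $p_g$ differs from $p_0+\varepsilon W$ by $\phi$ times a function of $x_2$. Using first $T_{p_g}g=0$ and then $T_\phi z=0$, we obtain

$$
T_{p_g}h=T_{p_g}z=T_{p_0+\varepsilon W}z .
$$

Given $J\ge1$, take the least $l\ge1$ with $J_l\ge J$, so that $J_l\le2^{d_2}J$. Lemma B.2 gives (S) for $Q_g$ with $\Lambda=\Lambda_l$ and a constant independent of $g$ and $J$.

Proposition 3.1 supplies the remaining hypotheses of Proposition 5.1, which gives the upper bound. Theorem 4.3 gives the lower bound. $\square$

### B.7 Proof of Proposition 5.3

The set $\mathcal D_\alpha$ is relatively open in a closed affine subspace of a Banach space, so it is a Baire space. For $i\ge1$, define

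$$
\mathcal K_i=\{z:\|z\|_{\mathcal H}\le1,\ \|z\|\ge1/i,\ T_\phi z=0\},\qquad
\mathcal U_i=\{p\in\mathcal D_\alpha:T_pz\ne0\text{ for all }z\in\mathcal K_i\}.
$$

The set $\mathcal K_i$ is compact in $L^2$, and $\|T_pz-T_{p'}z\|\le\|p-p'\|_\infty$ on it. Hence $\mathcal U_i$ is open.

To prove density, take $p\in\mathcal D_\alpha$, and let $F_K$ be its Fejér means in all variables. They converge uniformly to $p$, and

$$
\|(\mathrm{Id}-S_N)(p-F_K)\|\le\min\{\|p-S_Np\|,\ \|p-F_K\|\}.
$$

Since $\|p-S_Np\|=o(N^{-\alpha})$, they also converge in $\|\cdot\|_{(\alpha)}$. By Lemma A.1 and $T_pf=0$, the functions $F_K-\phi\,T_{F_K}f$ converge to $p$ in the same norm. For large $K$, they belong to $\mathcal D_\alpha\cap\mathcal H$. It thus suffices to approximate an arbitrary $p_0\in\mathcal D_\alpha\cap\mathcal H$.

Construct $W$ as in B.6 with an exponent $\alpha'\in(\alpha,s)$, and define $p$ by (16). For small $\varepsilon$, this density lies in $\mathcal D_\alpha$, and it tends to $p_0$ as $\varepsilon\to0$.

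Suppose $z\in\mathcal H$ satisfies $T_\phi z=T_pz=0$. Then $T_{p_0+\varepsilon W}z=0$. Letting $l\to\infty$ in Lemma B.2 gives $z=\bar z$. Hence $0=T_pz=\bar p\,z$, and $z=0$. So $p$ belongs to every $\mathcal U_i$, and $\bigcap_i\mathcal U_i$ is a dense $G_\delta$ set.

Finally, let $p\in\bigcap_i\mathcal U_i$ and $h\in\mathcal H\cap\operatorname{Ker}E$. The function $z=h-fT_\phi h$ satisfies $T_\phi z=T_pz=0$, so it vanishes. Thus $h=uf$ with $u=T_\phi h\in\mathcal H_2$. Conversely, $E(uf)=uEf=0$ for every $u\in\mathcal H_2$. $\square$
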